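# One Busy Cycle Suffices: A Short Proof of the Request Distance Formula for One-dimensional Service Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahy et al. computed the expected request distance when Poisson users on a line are allocated to renewal-spaced servers on their right. Their main result is the stationary distribution of a batch service queue with accessible batches and an exceptional first service. We give a short proof that follows one stopped random walk through one busy cycle. A single identity yields the generating function, its normalization and its mean. We assume stability and finite mean service times, with finite second moments needed only for the mean. Service times need not have densities or light tails, and the characteristic roots may be repeated. The proof also shows that the linear system for the unknown constants has exactly one solution. Brief proofs of the equivalence of the two unidirectional policies, and of the stable case with Poisson servers, are included.

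## 1. Introduction

In a distributed service network, a user pays for the distance to its server in delay or in energy. Servers have limited capacity, so a request may have to pass several of them before it is accepted. Ride-hailing on a one-way street is a simple instance: users and vehicles lie on a line, and all matches point in the same direction.

Panigrahy, Basu, Nain, Towsley, Swami, Chan and Leung [1] studied two policies for this setting, Move to Right (*MTR*) and Unidirectional Gale-Shapley (*UGS*). They showed that both have the same expected request distance. For Poisson users and renewal servers, they computed that distance by solving a queue with exceptional service and accessible batches (*ESABQ*). We take this solution [1, Section 6.3] as their main theorem. Their bidirectional and two-dimensional algorithms are separate contributions, which we do not discuss.

The derivation in [1] sets up differential equations in the residual service time, solves them with a two-variable transform, and imports a theorem on the zeros of the denominator. We work with one busy cycle instead. The numbers of customers present just before its departures form a stopped random walk, and we sum over this walk in two ways.

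This paper contains the following.

1. A short proof of the ESABQ theorem (Theorem 2), for every batch capacity and every pair of service distributions with finite means, under the stability condition.
   - The steady state is shown to exist, and its mean is computed when second moments are finite.
   - The zeros are counted in one paragraph, and the linear system is shown to be uniquely solvable.
2. A direct proof of the equivalence of MTR and UGS for arbitrary capacities (Theorem 1).
3. The resulting request distance formulas for stable networks with equal capacities and with Poisson servers (Proposition 1) or Poisson users (Corollary 2).

Sections 2 and 3 cover earlier work and notation. Section 4 compares the two policies, and Section 5 contains the main proof. Section 6 compares it with other derivations, and Section 7 concludes. The zeros are counted in the Appendix.

## 2. Related Work

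*Poisson Matching:* Abadi and Prabhakar [2] introduced UGS under the name queue matching and related it to a last-come-first-served queue. MTR and its equivalence with UGS are from [1].

*Exceptional Queueing Systems and Accessible Batches:* Bailey [3] solved the bulk service queue whose service epochs form a renewal process; see also [4]. Welch [5] treated an exceptional first service for unit capacity. Kasahara and Kawahara [6] analyzed accessible batches without exceptional service by tracking the elapsed service time. Seo and Kim [7] recently applied that method to Bailey's model.

*Regeneration and Random Walks:* Our tools are classical. Cohen [8] systematically derived queueing formulas from one busy cycle, and Bhat [9] applied fluctuation theory to the embedded chains of bulk queues. Equation (6) below is a standard first-passage identity of Wald type; see Kemperman [10]. Our contribution is to combine these tools into a short, complete proof for ESABQ.

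*Roots of the Characteristic Equation:* The number of roots in the unit disk is known without a light-tail assumption [11, 12]. Our count uses the idea of the symmetric form of Rouché's theorem [13], after removing the root at 1. Boundary equations for general chains of M/G/1 type are studied in [14]. None of these results is used as a step in our proofs.

## 3. Technical Preliminaries

### 3.1. User and server spatial distributions

Users lie at $r_1\le r_2\le\cdots$ and servers at $s_1\le s_2\le\cdots$ on $[0,\infty)$, with finitely many in each bounded interval. At a shared location, users precede servers, and other ties are broken by index. Server $j$ accepts at most $c_j$ requests.

Except in Theorem 1, all capacities equal $c$ and the two sequences are independent renewal processes. The inter-user distance $Y$ has mean $1/\lambda$, and the inter-server distance $X$ has mean $1/\mu$. Both means are positive and finite, and we assume
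$$\rho=\lambda/\mu<c.$$
We write $F_X$ for the distribution function of $X$ and $F_X^*(s)=\mathbb E[e^{-sX}]$, and likewise for other variables.

### 3.2. Allocation policies

- **MTR:** Users are processed from left to right. Each takes the first server on its right that still has room.
- **UGS:** All requests start moving right at the same time and speed. Each stops at the first server that has room when the request reaches it.

Let $D_i$ be the distance traveled by request $i$. The expected request distance $\mathbb E[D]$ is the long-run average of the $D_i$. Let $N_x$ count the requests with $r_i\le x<r_i+D_i$. Superscripts $M$ and $U$ indicate the policy.

### 3.3. Standard tools

Besides Wald's identity and the argument principle, we use the regenerative ratio formula [15, Chapter VI]. Suppose an integer-valued process $L(t)$ consists of i.i.d. cycles of mean length $1/a\in(0,\infty)$. Then its long-run fractions of time in each state exist almost surely, and they form a distribution with probability generating function (*pgf*)
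$$a\,\mathbb E\int_{\text{cycle}}z^{L(t)}\,dt .$$
We call this the stationary distribution. If the cycle length has a density, it is also the limit distribution of $L(t)$.

For the pgf $G$ of a nonnegative integer variable $V$ with finite mean, put
$$\widehat G(z)=\frac{1-G(z)}{1-z}=\sum_{n\ge0}\mathbb P(V>n)z^n .$$
This function is continuous on $|z|\le1$ and analytic inside. It satisfies $\widehat G(1)=\mathbb E[V]$ and $2\widehat G'(1)=\mathbb E[V(V-1)]$, where derivatives at 1 are limits from the left.

## 4. Unidirectional Allocation Policies

**Theorem 1** ([1, Theorem 1]). *For all locations and capacities, $N_x^U=N_x^M$ for every $x\ge0$.*

*Proof.* Sweep the line from left to right. Call a request *pending* if the sweep has passed its user but not its server. Under either policy, a request passes a server only if that server is full. So if $n$ requests are pending at server $j$, it takes exactly $\min(n,c_j)$ of them. Under both policies, therefore, the pending count starts at 0, changes from $n$ to $n+1$ at a user, and changes from $n$ to $(n-c_j)^+$ at server $j$. ∎

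**Corollary 1.** *In the renewal model with $\rho<c$, we have $\mathbb E[D^U]=\mathbb E[D^M]$ whenever these long-run averages exist.*

*Proof.* Almost surely $N_x=0$ for arbitrarily large $x$. Otherwise all but finitely many servers would be full, giving $N_x/x\to\lambda-c\mu<0$. At each such $x$,
$$\sum_{r_i\le x}D_i=\int_0^xN_y\,dy, \tag{1}$$
and the right side is the same for both policies. ∎

## 5. Unidirectional General Matching

### 5.1. Exceptional service and accessible batches

**ESABQ:** *Customers arrive as a Poisson process of rate $\lambda$. An arrival to an empty system starts a service with distribution $F_Z$. When a service ends with $n$ customers present, $\min(n,c)$ of them leave. If any remain, a service with distribution $F_X$ starts. Service times are independent of one another and of the arrivals.*

A *busy cycle* is an idle period followed by a busy period. The cycles are i.i.d., and the idle period has mean $1/\lambda$.

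With Poisson users, $N_x$ has the same cycle structure, with position in the role of time. It starts afresh at each server that leaves no request pending. The next user comes after a distance of mean $1/\lambda$. Let $Z$ be the distance from that user to the next server. The subsequent inter-server distances are i.i.d. copies of $X$, and the subsequent users form a Poisson process. These are independent of each other and of $Z$.

On the line, $Z$ may depend on the preceding idle period. Our proof only adds the expected contributions of the idle and busy periods, so it applies to both models.

### 5.2. General requests and Poisson distributed servers (*GRPS*)

This case follows from the classical G/M/1 argument. We include it for completeness and do not use it later.

**Proposition 1.** *If servers are Poisson and $\rho<c$, then $D_i^M$ converges in distribution to an exponential variable with mean $1/(\mu(1-r_0^c))$. Here $r_0$ is the unique root in $(0,1)$ of $r=F_Y^*(\mu-\mu r^c)$.*

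*Proof.* Let $Q_i$ be the pending count just before user $i$, and let $J_i$ be the number of servers between users $i$ and $i+1$. The $J_i$ are i.i.d. and $Q_{i+1}=(Q_i+1-cJ_i)^+$. Unrolling this recursion shows that $Q_i$ converges in distribution to the maximum $Q$ of a walk from 0 with steps $1-cJ_i$.

The walk has negative drift and rises by at most 1 per step. Hence $\mathbb P(Q\ge n)=r_0^n$ for some $r_0\in(0,1)$. Conditioning on the first step gives $r_0=\mathbb E[r_0^{cJ_1}]=F_Y^*(\mu-\mu r_0^c)$. This root is unique by strict convexity, since 1 is also a root.

MTR serves pending requests in order, so user $i$ takes the $(\lfloor Q_i/c\rfloor+1)$-th server on its right. The servers on its right are independent of $Q_i$. In the limit, $D_i^M$ is thus a geometric sum, with success probability $1-r_0^c$, of exponentials of rate $\mu$. ∎

**Remark 1.** This mean agrees with [1, Eq. (18)] once the factor $r_0^{c-1}$ in [1, Eq. (16)] is read as $r_0^c$. That change is also needed to recover the M/M/1 value.

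### 5.3. Poisson distributed requests and general distributed servers (*PRGS*)

#### 5.3.1. Queue length distribution

The numbers of arrivals during an ordinary and an exceptional service have pgfs
$$A(z)=F_X^*(\lambda(1-z)),\qquad B(z)=F_Z^*(\lambda(1-z)).$$
Put $\rho_Z=\lambda\mathbb E[Z]$, $m_X=\lambda^2\mathbb E[X^2]$ and $m_Z=\lambda^2\mathbb E[Z^2]$.

**Lemma 1.** *If $0<\rho<c$, then $z^c-A(z)$ has exactly $c-1$ zeros $\xi_1,\dots,\xi_{c-1}$ in $|z|<1$, counted with multiplicity, and none of them is 0. Its only zero on $|z|=1$ is a simple zero at 1.*

*Proof.* This is proved in the Appendix. ∎

**Theorem 2** (main theorem; cf. [1, Section 6.3]). *Let $0<\rho<c$ and $\rho_Z<\infty$. The number of customers in ESABQ has a stationary distribution, with pgf*
$$N(z)=\frac{\sum_{k=1}^c a_k\left[z^c-z^k+z(1-z^c)B(z)-(1-z^k)A(z)\right]}{\lambda(1-z)\,(z^c-A(z))} \tag{2}$$
*on $|z|\le 1$, extended by continuity where the denominator vanishes. The constants $a_1,\dots,a_c$ are the unique solution of*
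$$\sum_{k=1}^c a_k\left[B(z)-z^{k-1}\right]=0\quad\text{at }z=\xi_1,\dots,\xi_{c-1}, \tag{3}$$
$$\sum_{k=1}^c a_k\left[c(1+\rho_Z)-\rho k\right]=\lambda(c-\rho). \tag{4}$$
*At a zero of multiplicity $m$, (3) means vanishing to order at least $m$. If $m_X$ and $m_Z$ are finite, the stationary mean is*
$$\overline N=\sum_{k=1}^c a_k\,\frac{(c-\rho)\left[c(m_Z+2\rho_Z)-\rho k(k-1)\right]+c(1+\rho_Z-k)\left[m_X-\rho(c-1)\right]}{2\lambda(c-\rho)^2}. \tag{5}$$

*Proof.* **Step 1: the walk.** Let $W_0,\dots,W_\tau$ be the numbers of customers present just before the successive departures of one busy period. Then $W_0$ has pgf $I(z)=zB(z)$, and
$$W_{n+1}=W_n-c+V_{n+1},\qquad \tau=\min\{n:W_n\le c\},$$
where the $V_n$ are i.i.d. with pgf $A$ and independent of $W_0$. By Wald's identity,
$$0\le\mathbb E[W_{\tau\wedge n}]=1+\rho_Z-(c-\rho)\,\mathbb E[\tau\wedge n],$$
so $\mathbb E[\tau]<\infty$. For $|z|\le1$ define
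$$K(z)=\mathbb E\left[z^{W_\tau}\right],\qquad T(z)=\mathbb E\sum_{n<\tau}z^{W_n-c}.$$
Splitting off the last term of $\mathbb E\sum_{n=0}^{\tau}z^{W_n}$ gives $z^cT+K$. Splitting off the first term gives $I+AT$, because $V_{n+1}$ is independent of $W_0,\dots,W_n$. Hence
$$(z^c-A)\,T=I-K. \tag{6}$$

**Step 2: the cycle.** Let $L(t)$ be the number of customers at time $t$, and consider $\lambda\,\mathbb E\int_{\text{cycle}}z^{L(t)}dt$. An ordinary service that starts with $h$ customers contributes
$$\lambda\,\mathbb E\int_0^X z^he^{-\lambda(1-z)t}\,dt=z^h\widehat A(z).$$
These services start with $h=W_n-c$ for $n<\tau$, so together they contribute $\widehat AT$. In the same way, the exceptional service contributes $z\widehat B$. The idle period contributes 1, and $1+z\widehat B=\widehat I$.

The total is $\widehat I+\widehat AT$. It is finite at $z=1$, so the mean cycle length $1/a$ is finite, which also justifies the summation for $|z|\le 1$. By the ratio formula, the stationary distribution exists and
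$$\lambda N=a\,(\widehat I+\widehat AT). \tag{7}$$
Write $C(z)=z^c$. Dividing (6) by $z-1$ gives $(\widehat C-\widehat A)T=\widehat I-\widehat K$. Eliminating $T$ from (7), we obtain
$$\boxed{\ \lambda\,(\widehat C-\widehat A)\,N=a\,(\widehat C\,\widehat I-\widehat A\,\widehat K)\ } \tag{8}$$
on $|z|\le1$, including $z=1$ by continuity.

Since $1\le W_\tau\le c$, set $a_k=a\,\mathbb P(W_\tau=k)$ for $k=1,\dots,c$. Multiplying (8) by $-(1-z)^2$ gives (2). Putting $z=1$ in (8) gives (4).

If $m_X$ and $m_Z$ are finite, differentiate (8) once and let $z\uparrow1$:
$$2\lambda(c-\rho)\overline N=\sum_{k=1}^c a_k\left[c(c-1)(1+\rho_Z)+c(m_Z+2\rho_Z)-km_X-\rho k(k-1)\right]+\lambda\left[m_X-c(c-1)\right].$$
Multiply by $c-\rho$, and replace $\lambda(c-\rho)$ in the last term by the left side of (4). This gives (5).

**Step 3: the constants.** The function $T$ is analytic in $|z|<1$. By (6), $zB-K$ therefore vanishes at the $\xi_i$, with multiplicity. As $\xi_i\ne0$, so does $B-K/z$, which is (3).

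Let $(b_k)$ be any solution of (3), and put $b=\sum_k b_k$. The polynomial
$$\sum_{k=1}^c b_kz^{k-1}-b\,K(z)/z$$
has degree less than $c$. It vanishes at 1 and, with multiplicity, at $\xi_1,\dots,\xi_{c-1}$, so it is zero. Thus $(b_k)$ is a multiple of $(a_k)$, and (4) forces the multiple to be 1. ∎

**Remark 2.** These are the formulas of [1]. There the term $\xi_i^{k-1}$ of (3) is written as the equal quantity $\xi_i^{k-c-1}A(\xi_i)$, and the numerator of (5) is expanded. In ESABQ the idle period is exponential and independent of the busy period. The cycle length therefore has a density, and (2) is also the limit distribution of $L(t)$.

#### 5.3.2. Expected request distance

**Corollary 2.** *Suppose users are Poisson, $\rho<c$ and $\mathbb E[X^2]<\infty$. Under both MTR and UGS, the expected request distance exists and equals $\overline N/\lambda$, where $\overline N$ is given by (5) with $Z$ as in Section 5.1. Equivalently,*
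$$\mathbb E[D]=\frac{\mu\,\mathbb E[X^2]}{2}+\frac{m_X-c(c-1)}{2\lambda(c-\rho)}+\frac1\lambda\sum_{i=1}^{c-1}\frac1{1-\xi_i}. \tag{9}$$

*Proof.* A busy period begins in the first inter-server gap of its cycle that contains a user. This is an ordinary gap conditioned on an event of probability $1-A(0)>0$. As $Z$ is at most its length, $m_Z<\infty$.

By (1), the total request distance in a cycle equals the area under $N_x$ in that cycle. The renewal-reward theorem then gives $x^{-1}\sum_{r_i\le x}D_i\to\overline N$ almost surely. Users have density $\lambda$, so $\mathbb E[D]=\overline N/\lambda$.

For (9), note that $W_0$ is the number of users in the conditioned gap, so $\widehat I=\widehat A/(1-A(0))$. Then (8) reads
$$(\widehat C-\widehat A)\,N=\widehat A\,P$$
for a nonzero polynomial $P$ of degree less than $c$. In the open disk $|A|<1$, so $\widehat A$ has no zeros there. Hence $P$ is a constant multiple of $\prod_i(z-\xi_i)$. Taking logarithmic derivatives at $z=1$ gives (9). ∎

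**Remark 3.** The product over the roots is the classical form of the solution of Bailey's queue [3, 4, 7], and (9) is the corresponding mean waiting time. It appears here because the servers on the line play the role of Bailey's service epochs.

## 6. Discussion

The proof of Theorem 2 has no supplementary variable, differential equation or two-variable transform. The following table shows what replaces each part of the derivation in [1].

| Task | Derivation in [1] | Present proof |
|---|---|---|
| Existence of the steady state | Presupposed | Wald's identity and the ratio formula |
| Generating function | Forward equations, a double transform and a limit | The sums (6) and (7) |
| Normalization and mean | Limits of a quotient with a double zero | The value and first derivative of (8) at 1 |
| Number of roots | Quoted from [12] | One winding number |
| Uniqueness of the constants | Not addressed | A polynomial of degree below $c$ with $c$ zeros |

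The other standard approach to bulk queues uses the Markov chain embedded at departures [3, 4]. One proves positive recurrence, solves the balance equations, and then converts from departure epochs to arbitrary times. Equation (6) is the one-cycle form of those balance equations. In this form the single function $T$ serves all three purposes, and no stationary distribution of the chain has to be constructed or normalized. The exceptional service enters only as the starting distribution of the walk.

## 7. Conclusion

We derived the stationary distribution of a stable ESABQ with Poisson arrivals and finite mean service times from one stopped random walk. Identity (8) gives the generating function, the normalization and, under finite second moments, the mean. Together with the sweep argument of Theorem 1, it recovers the expected request distance of MTR and UGS for Poisson users and renewal servers.

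## 8. Appendix

### 8.1. Proof of Lemma 1

Let
$$f(z)=\frac{z^c-A(z)}{z-1}=1+z+\cdots+z^{c-1}-\widehat A(z).$$
This function is continuous on the closed disk and analytic inside, with $f(1)=c-\rho>0$. For $|z|=1$ and $z\ne1$, we have $|A(z)|\le\mathbb E[e^{-\lambda(1-\operatorname{Re}z)X}]<1$. Hence
$$z^{1-c}f(z)=\frac{1-z^{-c}A(z)}{1-z^{-1}}$$
is a quotient of two numbers with positive real part.

Thus $z^{1-c}f(z)$ avoids $(-\infty,0]$ on the whole unit circle. By compactness, it also avoids $(-\infty,0]$ on every circle $|z|=r$ with $r<1$ close enough to 1. On such a circle its winding number about 0 is zero, so that of $f$ is $c-1$. By the argument principle, $f$ has exactly $c-1$ zeros in $|z|<1$.

Since $f$ has no zeros on $|z|=1$, the only zero of $z^c-A(z)=(z-1)f(z)$ there is the simple zero at 1. Finally, $f(0)=A(0)=\mathbb E[e^{-\lambda X}]>0$. ∎
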